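# Adversarial Kernel Training at a Fixed Radius: Oracle Risk up to a Sharp Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribeiro et al. (2025) bound the excess risk of feature-perturbed adversarial training in a reproducing kernel Hilbert space. At the default radius $\delta=c/\sqrt n$, their bound has order $n^{-1/2}$ and covers fixed designs and well-specified targets. We extend it to misspecified targets and random designs, and show that the slow rate comes from the shape of the attack set. We then shrink the attack ball to an explicit subset that does not depend on the labels. With the same kernel and radius, the risk becomes at most $1+(c/c_*)^2+\epsilon$ times that of oracle-tuned kernel ridge regression, plus explicit remainders. This holds for every bounded kernel, design, target and noise level, provided $c>c_*$, where $c_*=\sqrt{\pi/2}$ for Gaussian noise. Both the factor and the threshold are sharp. We also prove a distribution-free random-design version, and a multiple kernel version that beats every linear smoother on functions of bounded variation.

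## 1 Introduction

Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) with feature map $\phi$. Given data $(x_i,y_i)_{i=1}^n$ and an attack set $\Omega\subset\mathcal H$, feature-perturbed adversarial training solves
$$
\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\max_{d\in\Omega}\big(y_i-\langle f,\phi(x_i)+d\rangle_{\mathcal H}\big)^2. \tag{1}
$$
Ribeiro et al. (2025) introduced this estimator and analysed it when $\Omega$ is a ball of radius $\delta$. For noise level $\sigma$ and a target of norm $R$, their Theorem 1 gives in-sample excess risk $O(\sigma R/\sqrt n)$ at $\delta\propto n^{-1/2}$. Their faster bound needs a much smaller radius, whose admissible size depends on $\sigma/R$. They leave a full treatment of misspecification and random design to future work.

Their experiments suggest that the default radius can compete with tuned kernel ridge regression. We show that this fails in general for the ball, and that it holds for every kernel once the ball is replaced by a suitable subset.

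**Our contributions** are as follows.

- **An oracle inequality for general attack sets.** Theorem 1 allows any target and contains both earlier regimes. For the original estimator it gives a random-design bound under misspecification (Corollary 1).
- **Oracle risk at the default radius.** Our main result, Theorem 2, compares adversarial training with the best monotone spectral filter, target by target. It identifies the exact worst-case factor and the critical radius.
- **Fast rates under random design.** Theorem 3 needs no assumption on the input distribution or the eigenfunctions.
- **Bounds for adversarial multiple kernel learning.** Theorem 4 shows that one convex problem performs model selection over a lattice of models.

All proofs are in the appendices.

## 2 Background

**Model.** We observe $y_i=f^*(x_i)+\sigma w_i$ with $\sigma>0$. The space $\mathcal H$ is separable, and its kernel is measurable with $k(x,x)\le1$. Write
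$$
\langle u,v\rangle_n=\frac1n\sum_i u_iv_i,\qquad \mathcal E(u)=\|u\|_n^2=\langle u,u\rangle_n,\qquad |u|_n=\frac1n\sum_i|u_i|,
$$
where functions are evaluated at the inputs. Under random design the $x_i$ are i.i.d. with law $P$, and $\|\cdot\|_P$ is the $L_2(P)$ norm.

In probabilistic statements, the $w_i$ are i.i.d. and independent of the inputs. They have mean zero, variance one and $\mathbb E|w_1|^{2\ell}<\infty$ for some $\ell>2$. We set
$$
\delta=\frac{c}{\sqrt n},\qquad c_*=\frac1{\mathbb E|w_1|},\qquad \nu=\frac c{c_*}.
$$
Thus $c_*=\sqrt{\pi/2}$ for Gaussian noise and $c_*=\sqrt2$ for Laplace noise. Constants $C$ depend only on $c$, the law of $w_1$, and any parameter shown as a subscript.

**Spectral filters.** Let $\mu_1\ge\dots\ge\mu_r>0$ be the nonzero eigenvalues of $\hat\Sigma=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i)$, with $\mathcal H$-orthonormal eigenfunctions $v_j$. Then $\sum_j\mu_j\le1$, and the functions $e_j=v_j/\sqrt{\mu_j}$ are orthonormal for $\langle\cdot,\cdot\rangle_n$. Put $f_j=\langle f,e_j\rangle_n$. A monotone filter is an estimator
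$$
\hat f_q=\sum_jq_j\langle y,e_j\rangle_n\,e_j,\qquad 1\ge q_1\ge\dots\ge q_r\ge0 .
$$
Kernel ridge regression has $q_j=\mu_j/(\mu_j+\lambda)$. Spectral cut-off and early-stopped gradient flow are other examples. For fixed inputs, the *oracle risk* is
$$
\mathcal R=\min_q\ \mathbb E\,\mathcal E(\hat f_q-f^*).
$$
It is at most the risk of ridge regression tuned with full knowledge of $f^*$ and $\sigma$.

**The earlier bound.** Let $\gamma=\sup_{\|h\|_{\mathcal H}\le1}\langle w,h\rangle_n$ and $\beta=\sup_{h\in\mathcal H,\,\|h\|_n\le1}\langle w,h\rangle_n$. For $\|f^*\|_{\mathcal H}=R$ and $\|w\|_n=1$, Theorem 1 of Ribeiro et al. (2025) states that $\mathcal E(\hat f-f^*)$ is at most the smaller of
$$
\mathcal B_\gamma=4\Big(\frac{2\sigma R}{\delta}+R^2\Big)(\delta+\gamma)^2,\qquad
\mathcal B_\beta=4\sigma\delta R+10\delta^2R^2+16\sigma^2\beta^2 .
$$

## 3 Problem formulation

Suppose that $\Omega$ is symmetric and $\max_{d\in\Omega}\langle f,d\rangle_{\mathcal H}=\delta N(f)$. Then the objective in (1) is
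$$
L(f)=\frac1n\sum_{i=1}^n\big(|y_i-f(x_i)|+\delta N(f)\big)^2. \tag{2}
$$
The *ball estimator* has $N=\|\cdot\|_{\mathcal H}$. Its adversary may spend the whole budget in a direction where the features hardly vary. We instead limit the whitened perturbation on each leading block of principal components:
$$
\mathcal G=\Big\{g\in\mathbb R^r:\sum_{j\le m}g_j^2\le m\ \text{ for all }m\le r\Big\},\qquad
\Omega_{\rm spec}=\Big\{\delta\sum_jg_j\sqrt{\mu_j}\,v_j:\ g\in\mathcal G\Big\}.
$$

**Proposition 1.** *The set $\Omega_{\rm spec}$ is contained in the ball of radius $\delta$, and it gives $N(f)=\max_{g\in\mathcal G}\sum_jg_jf_j$. On $\mathcal F=\operatorname{span}(e_1,\dots,e_r)$, this is the multiple kernel norm $\min\{\sum_m\|f^{(m)}\|_{\mathcal H_m}:\sum_mf^{(m)}=f\}$ for the kernels $k_m=\frac1m\sum_{j\le m}e_j\otimes e_j$.*

The *spectral estimator* minimizes (2) over $\mathcal F$ with this norm. Components orthogonal to $\mathcal F$ do not affect the objective. The problem is convex, and it is an instance of the adversarial multiple kernel method of Ribeiro et al. (2025, Section 6).

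## 4 Generalization bounds

We begin with deterministic noise and a general attack set. We then treat the ball, the spectral estimator under fixed design, and the spectral estimator under random design.

### 4.1 Deterministic bounds and misspecified models

**Theorem 1 (Oracle inequality).** *Let $N$ be a seminorm on a vector space of functions, and let $\hat f$ minimize (2) over that space. The target $f^*$ is arbitrary. Fix $f$ in the space. Suppose that $0\le\rho<\kappa\le1$ and $a,b,\beta'\ge0$ satisfy, for all $h$ in the space,*
$$
\langle w,h\rangle_n\le\rho\,\delta|w|_nN(h)+\beta'\|h\|_n, \tag{N}
$$
$$
N(f+h)\ge N(f)+\kappa N(h)-a\|h\|_n-b. \tag{G}
$$
*Then, with $\tau=\sigma\delta|w|_n$,*
$$
\mathcal E(\hat f-f^*)+\tau N(\hat f-f)\le\frac{4\big(\mathcal E(f-f^*)+\tau b\big)}{\kappa-\rho}+\frac{12\big(\delta N(f)+\sigma\beta'+\tau a\big)^2}{(\kappa-\rho)^2}.
$$

By the triangle inequality, (G) always holds with $\kappa=1$, $a=0$ and $b=2N(f)$. Take the ball and $f=f^*$. The choice $(\rho,\beta')=(0,\beta)$ recovers $\mathcal B_\beta$ up to a constant. The choice $(1/2,0)$ recovers $\mathcal B_\gamma$ up to a constant when $\delta\ge2\gamma/|w|_n$.

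Some lower bound on $\delta$ is needed for $\mathcal B_\gamma$. That bound vanishes at $f^*=0$, whereas the fitted values are nonzero if $\delta<\gamma/|w|_n$ (Appendix B.3).

### 4.2 Bounds for the ball

**Corollary 1 (Random design and misspecification).** *Let $\eta\in(0,1)$, $c\ge8c_*/\sqrt\eta$ and $n\ge C_\eta$. Let $P$ and $f^*\in L_2(P)$ be arbitrary. Fix $f\in\mathcal H$ such that*
$$
B:=\|f-f^*\|_P^2+\sigma\|f\|_{\mathcal H}/\sqrt n\le\sigma^2/\log n .
$$
*With probability at least $1-\eta$, the ball estimator satisfies $\|\hat f-f^*\|_P^2\le C_\eta B$.*

Let $T$ be the kernel integral operator on $L_2(P)$. If $f^*$ is in the range of $T^{s/2}$ with $0<s\le1$, take $f$ to be the population ridge solution at $\lambda=n^{-1/(s+1)}$. This gives the rate $n^{-s/(s+1)}$ without knowledge of $s$ or $\sigma$. However, the ball does not benefit from polynomial eigenvalue decay.

**Proposition 2.** *Let $c>c_*$. There is $\epsilon>0$, depending only on $c$ and the noise law, with the following property. Suppose that $n\ge1/\epsilon$, $R\le\sigma\sqrt n$ and $\mu_j\le\epsilon\sigma/(R\sqrt n)$. For $f^*=Rv_j$, the ball estimator is zero with probability at least $\epsilon$. Hence $\mathbb E\,\mathcal E(\hat f-f^*)\ge\epsilon R^2\mu_j$.*

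For example, fix $\sigma,R$ and let $\mu_j\asymp j^{-2\alpha}$ for $j\le n$, with $\alpha>1/2$. The ball then has worst-case risk at least of order $n^{-1/2}$, while $\mathcal R=O(n^{-2\alpha/(2\alpha+1)})$.

### 4.3 Oracle risk at the default radius

Define
$$
\mathcal R_0=\frac{\sigma^2}n+\inf_{f\in\mathcal H}\Big\{\mathcal E(f-f^*)+\frac{\|f\|_{\mathcal H}^2}n\Big\}.
$$
If $\|f^*\|_{\mathcal H}=R$, then $\mathcal R_0\le(\sigma^2+R^2)/n$.

**Theorem 2 (Excess risk of the spectral estimator).**

*(a) Let $c>c_*$. For every kernel, fixed design, target and noise level,*
$$
\mathbb E\,\mathcal E(\hat f-f^*)\le C(\mathcal R+\mathcal R_0). \tag{3}
$$
*Moreover, for every $\epsilon>0$,*
$$
\mathbb E\,\mathcal E(\hat f-f^*)\le\Big(1+\frac{c^2}{c_*^2}+\epsilon\Big)\mathcal R+C_\epsilon\Big(\mathcal R_0+\frac{\mathcal R^2}{\sigma^2}\Big). \tag{4}
$$

*(b) The factor $1+c^2/c_*^2$ in (4) cannot be lowered, even if $\mathcal R$ is replaced by the best ridge risk.*

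*(c) Let $0<c<c_*$ and fix $\sigma,R$. Along any sequence of problems with invertible kernel matrices and $\|f^*\|_{\mathcal H}\le R$, we have $\liminf_{n\to\infty}\mathbb E\,\mathcal E(\hat f-f^*)>0$.*

The factor tends to $2$ as $c\downarrow c_*$. For Gaussian noise and $\delta=1.3/\sqrt n$, it is below $2.08$.

**Comparison with the earlier bound.** If $\|f^*\|_{\mathcal H}=R$, ridge regression has risk at most $\lambda R^2/4+\sigma^2/(4n\lambda)$. Together with spectral cut-off, this gives
$$
\mathcal R\le\min\Big\{\frac{\sigma R}{2\sqrt n},\ \min_{0\le m\le r}\Big(R^2\mu_{m+1}+\frac{\sigma^2m}n\Big)\Big\},\qquad\mu_{r+1}=0.
$$
The first term is the $\gamma$ regime. The choice $m=r$ gives $\sigma^2r/n=\sigma^2\mathbb E\beta^2$, which is the $\beta$ regime. Intermediate values of $m$ give the nonparametric rates. One radius attains all of these, up to a constant and the remainder $(\sigma^2+R^2)/n$.

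### 4.4 Fast rates under random design

For prediction at new inputs, let $\tilde f$ be the spectral estimator after discarding the components with $\mu_j<\lambda_n$, where $\lambda_n=54(\log n)/n$. Write
$$
f^\lambda=\arg\min_{f\in\mathcal H}\ \|f-f^*\|_P^2+\lambda\|f\|_{\mathcal H}^2,\qquad {\rm df}(\lambda)=\operatorname{tr}\big[T(T+\lambda)^{-1}\big].
$$

**Theorem 3.** *Let $c>c_*$ and $n\ge2$. For every kernel, every $P$ and every $f^*\in L_2(P)$,*
$$
\mathbb E\|\tilde f-f^*\|_P^2\le C\inf_{\lambda\ge\lambda_n}\Big\{\|f^\lambda-f^*\|_P^2+\frac{\sigma^2(1+{\rm df}(\lambda))+\|f^\lambda\|_{\mathcal H}^2}{n}\Big\}.
$$

Suppose that ${\rm df}(\lambda)=O(\lambda^{-1/(2\alpha)})$ with $\alpha>1/2$, as for Matérn kernels on bounded domains. Let $f^*$ be in the range of $T^{s/2}$, with $1-\frac1{2\alpha}<s\le2$. The choice $\lambda=n^{-2\alpha/(2\alpha s+1)}$ in the bound gives the rate $n^{-2\alpha s/(2\alpha s+1)}$. This is the minimax rate (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020). It has no logarithmic factor, and the estimator uses none of $s$, $\alpha$, $\sigma$ or $P$.

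## 5 Adversarial multiple kernel learning

The nested blocks of Section 3 can be replaced by richer families. Let $e_1,\dots,e_r$ be any label-independent functions that are orthonormal for $\langle\cdot,\cdot\rangle_n$. Let $\mathcal S$ be a *lattice*: a family of subsets of $\{1,\dots,r\}$ that contains the empty and full sets and is closed under unions and intersections. Define
$$
\mathcal G=\{g:\|g_S\|^2\le|S|\text{ for all }S\in\mathcal S\},\qquad N(f)=\max_{g\in\mathcal G}\sum_jg_jf_j .
$$
This is the multiple kernel norm for the kernels $k_S=|S|^{-1}\sum_{j\in S}e_j\otimes e_j$, $S\neq\emptyset$. Let $\hat f$ minimize (2) over the span of the $e_j$. Put $\Pi_Sf=\sum_{j\in S}f_je_j$ and
$$
B_S=\mathcal E(\Pi_Sf^*-f^*)+\frac{\sigma^2(|S|+1)+N(\Pi_Sf^*)^2}{n}.
$$

**Theorem 4.** *Let the noise be Gaussian. Suppose that $\mathcal S$ has at most $e^{\Lambda m}$ sets of each size $m$, and that $\nu^2>1+2\sqrt\Lambda+2\Lambda$. Then $\mathbb E\,\mathcal E(\hat f-f^*)\le C_\Lambda\min_{S\in\mathcal S}B_S$.*

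**Corollary 2.** *Let the noise be Gaussian, $n$ a power of two, and $x_1<\dots<x_n$. Use the discrete Haar basis, the lattice of rooted subtrees and $\delta=4/\sqrt n$. If $|f^*|$ and the total variation of $f^*$ are at most $V$, then $\mathbb E\,\mathcal E(\hat f-f^*)\le C(\sigma^2+V^2)n^{-2/3}$.*

The rate $n^{-2/3}$ is minimax on this class. Linear smoothers cannot do better than $n^{-1/2}$ (Donoho and Johnstone, 1998).

## 6 Related work

**Adversarial training as regularization.** Noise-level-free bounds for adversarial linear regression are due to Ribeiro et al. (2023) and Xie and Huo (2024). They parallel the square-root lasso (Belloni et al., 2011). Stefansson et al. (2026) extend them to Wasserstein-robust regression. These are in-sample bounds for well-specified models, and their fast rates use sparsity and restricted eigenvalues. We know of no earlier comparison of fixed-radius adversarial training with the ridge oracle for every kernel and target.

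**Structured norms.** The norm in Section 3 is the wedge penalty of Micchelli et al. (2013), applied in the kernel eigenbasis. The norms in Section 5 belong to the submodular family of Obozinski and Bach (2012), whose decomposability property underlies our proof of (G). Condition (G) is related to weak decomposability (Stucky and van de Geer, 2017) and to the sparsity equation of Lecué and Mendelson (2018). Lemma 2 verifies it with constants that do not depend on the lattice.

**Adaptive smoothing.** Other estimators are known to attain oracle risk, some with leading constant one. They use risk estimation or aggregation (Kneip, 1994; Beran and Dümbgen, 1998; Bellec and Yang, 2020). We do not improve their constants: our results concern adversarial training. The threshold $c_*$ is analogous to a minimal penalty (Birgé and Massart, 2007; Arlot and Bach, 2009). Orabona (2014) obtained parameter-free, capacity-independent kernel rates with an online method. The tree approximation in Corollary 2 goes back to Birman and Solomjak (1967).

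## 7 Conclusion and future work

With a suitable attack set, the default radius gives the risk of the best spectral filter up to a sharp factor. The fast rates require the smaller attack set, so the input-robustness guarantee of the ball does not carry over. The threshold depends on the shape of the noise, although not on its scale. The sharp factor under random design remains open.

## A Proof of Proposition 1

For $g\in\mathcal G$, summation by parts gives
$$
\sum_j\mu_jg_j^2=\sum_m(\mu_m-\mu_{m+1})\sum_{j\le m}g_j^2\le\sum_j\mu_j\le1 .
$$
This proves the inclusion. For $f\in\mathcal H$ we have $f_j=\sqrt{\mu_j}\langle f,v_j\rangle_{\mathcal H}$, which gives the formula for $N$.

The RKHS of $k_S$ is the span of $(e_j)_{j\in S}$, with norm $\sqrt{|S|}\,\|\cdot\|_n$. The dual of the multiple kernel norm is therefore $\max_S\|g_S\|/\sqrt{|S|}$, whose unit ball is $\mathcal G$. ∎

We will use two consequences. First, $N(\Pi_Sf)\le\sqrt{|S|}\,\|f\|_n$ for $S\in\mathcal S$. Second, $N\le\|\cdot\|_{\mathcal H}$ for the spectral estimator.

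## B General attack sets and the ball

### B.1 Proof of Theorem 1

Put
$$
h=\hat f-f,\quad X=\|\hat f-f^*\|_n,\quad A=\|f-f^*\|_n,\quad t=\delta N(f),\quad\hat t=\delta N(\hat f),\quad s=\sigma|w|_n .
$$
Expand $L(\hat f)\le L(f)$ and use $|y-f|_n\le s+A$. This gives
$$
X^2+J\le(A+t)^2+2ts+2\sigma\langle w,h\rangle_n,\qquad J:=2\hat t\,|y-\hat f|_n+\hat t^2. \tag{S.1}
$$
Let $\Delta=\kappa-\rho$ and $\vartheta=(\kappa+\rho)/(2\kappa)\in[\frac12,1)$. Since $|y-\hat f|_n\ge\max(0,s-X)$, it is also at least $\vartheta(s-X)$.

If $\hat t\ge t$, then
$$
J\ge2t(s-X)+2\vartheta(\hat t-t)(s-X)+(\hat t-t)^2\ge2t(s-X)+2\vartheta s(\hat t-t)-\vartheta^2X^2 .
$$
If $\hat t<t$, then $J\ge2\hat t(s-X)\ge2t(s-X)+2s(\hat t-t)$. In both cases, (G) yields
$$
J\ge2t(s-X)-\vartheta^2X^2+2\tau\big(\vartheta\kappa N(h)-a\|h\|_n-b\big).
$$
Insert this and (N) into (S.1), and use $\|h\|_n\le X+A$. With $U=t+\sigma\beta'+\tau a$, we obtain
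$$
(1-\vartheta^2)X^2+\Delta\tau N(h)\le(A+U)^2+2UX+2\tau b .
$$
Now $1-\vartheta^2\ge3\Delta/4$ and $2UX\le\Delta X^2/4+4U^2/\Delta$. Hence
$$
\tfrac\Delta2X^2+\Delta\tau N(h)\le2A^2+2\tau b+6U^2/\Delta,
$$
which proves the theorem. ∎

### B.2 Proof of Corollary 1

**Lemma 1.** *Let $n\ge2$, and let $\mathcal D$ be the event that*
$$
\|h\|_P^2\le4\big(\|h\|_n^2+\lambda_n\|h\|_{\mathcal H}^2\big)\quad\text{for all }h\in\mathcal H .
$$
*Then $\mathbb P(\mathcal D^c\mid x_i)\le n^{-2}$ for each $i$.*

*Proof.* Let $\Sigma=\mathbb E\,\phi(x)\otimes\phi(x)$. The claim is trivial if $\lambda_n>\|\Sigma\|$. Otherwise we use Rudi et al. (2013, Lemma 3.6). It states that the empirical second moment $\hat\Sigma'$ of $n'$ i.i.d. features of norm at most one satisfies $\Sigma+\lambda\preceq2(\hat\Sigma'+\lambda)$ with probability at least $1-\eta$, provided $\frac9{n'}\log\frac{n'}\eta\le\lambda\le\|\Sigma\|$. Apply it to the $n-1$ inputs other than $x_i$, with $\eta=n^{-2}$ and $\lambda=\lambda_n$, and note that $\hat\Sigma'\preceq2\hat\Sigma$. ∎

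We have $\mathbb E\gamma^2\le1/n$. By Markov's inequality, the law of large numbers and Lemma 1, for $n\ge C_\eta$ the following hold together with probability at least $1-\eta$:
$$
\gamma\le\frac2{\sqrt{n\eta}},\qquad\mathcal E(f-f^*)\le\frac{4B}\eta,\qquad\frac1{2c_*}\le|w|_n\le2,\qquad\mathcal D .
$$
Then (N) holds with $\rho=1/2$ and $\beta'=0$. Also $\delta^2\|f\|_{\mathcal H}^2\le c^2B^2/\sigma^2\le CB$. Theorem 1 with $(\kappa,a,b)=(1,0,2\|f\|_{\mathcal H})$ gives, for $h=\hat f-f$,
$$
\|h\|_n^2\le C_\eta B,\qquad\|h\|_{\mathcal H}\le C_\eta\sqrt n\,B/\sigma .
$$
On $\mathcal D$ it follows that $\|h\|_P^2\le C_\eta(B+B^2\log n/\sigma^2)\le C_\eta B$. The triangle inequality completes the proof. ∎

### B.3 Proof of Proposition 2

We use the zero-solution criterion of Ribeiro et al. (2023). Convexity of the square and $|y_i||y_i-f(x_i)|\ge y_i^2-y_if(x_i)$ give
$$
L(f)\ge L(0)+2\big(\delta|y|_n\|f\|_{\mathcal H}-\langle y,f\rangle_n\big),
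$$
with equality to first order at $f=0$. So $\hat f=0$ if $\|\frac1n\sum_iy_i\phi(x_i)\|_{\mathcal H}<\delta|y|_n$. Under the reverse strict inequality $L(\hat f)<L(0)$, so the fitted values are not all zero.

Fix $1<\nu_0<\nu$. With probability at least $1-\nu_0^{-2}$,
$$
\Big\|\frac1n\sum_iy_i\phi(x_i)\Big\|_{\mathcal H}\le R\mu_j+\sigma\gamma\le\frac{\sigma(\epsilon+\nu_0)}{\sqrt n}.
$$
Since $\|f^*\|_n^2=R^2\mu_j\le\epsilon\sigma^2$, we also have $\delta|y|_n\ge\sigma(c|w|_n-c\sqrt\epsilon)/\sqrt n$. Finally $c|w|_n\to\nu$ in probability, so a small enough $\epsilon$ proves the claim. ∎

## C Lattice attack sets

We identify a function in the span of the $e_j$ with its coefficient vector, so that $\|\cdot\|_n$ becomes the Euclidean norm. Put $z_j=\sqrt n\langle w,e_j\rangle_n$. Fix $1<\nu_0<\nu_1<\nu_2<\nu$ and define
$$
Z=\max_{S\in\mathcal S}\big(\|z_S\|^2-\nu_0^2|S|\big)\ge0 .
$$

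**Lemma 2.** *Let $S_0\in\mathcal S$, $0<\kappa<1$ and $D\ge0$. Suppose that $\|u_S\|^2\le\kappa^2|S|+D$ for all $S\in\mathcal S$. Then there is $S_1\in\mathcal S$ containing $S_0$ such that*
$$
\|u_{S\setminus S_1}\|^2\le|S\setminus S_1|\quad\text{for all }S\in\mathcal S,\qquad\|u_{S_1}\|^2\le\frac{|S_0|+D}{1-\kappa^2}.
$$

*Proof.* Let $S_1$ maximize $\|u_S\|^2-|S|$ among the members of $\mathcal S$ that contain $S_0$. Comparison with $S_1\cup S$ gives the first claim. Comparison with $S_0$ gives $|S_1|\le\|u_{S_1}\|^2+|S_0|$. Substituting this into $\|u_{S_1}\|^2\le\kappa^2|S_1|+D$ gives the second. ∎

**Lemma 3.** *Let $S_0\in\mathcal S$ and $f=\Pi_{S_0}f^*$. On the event $\nu_2\le c|w|_n\le2\nu$,*
$$
\mathcal E(\hat f-f^*)+\sigma\delta N(\hat f-f)\le C\big(B_{S_0}+\sigma^2Z/n\big). \tag{S.2}
$$
*Moreover, $\mathbb E\,\mathcal E(\hat f-f^*)\le C(B_{S_0}+\sigma^2\mathbb EZ/n)$.*

*Proof.* To check (N), apply Lemma 2 to $u=z/\nu_1$, starting from the empty set. The part of $u$ outside the resulting set lies in $\mathcal G$, and the remaining part has norm at most $C\sqrt Z$. Therefore
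$$
\sqrt n\langle w,h\rangle_n\le\nu_1N(h)+C\sqrt Z\,\|h\|_n .
$$
On the stated event, (N) holds with $\rho=\nu_1/\nu_2$ and $\beta'=C\sqrt{Z/n}$.

To check (G), let $\kappa=(1+\rho)/2$. Choose $g,g'\in\mathcal G$ attaining $N(f)$ and $N(h)$, with $g$ supported on $S_0$. Apply Lemma 2 to $u=\kappa g'$ and $S_0$, with $D=0$. The vector $G=g+u_{S_1^c}$ lies in $\mathcal G$, because
$$
\|G_S\|^2=\|g_{S\cap S_0}\|^2+\|u_{S\setminus S_1}\|^2\le|S\cap S_0|+|S\setminus S_1|\le|S| .
$$
Hence
$$
N(f+h)\ge\langle G,f+h\rangle=N(f)+\kappa N(h)+\langle g-u_{S_1},h\rangle .
$$
This is (G) with $b=0$ and $a=2\sqrt{|S_0|/(1-\kappa^2)}$. Theorem 1 now gives (S.2).

For every noise vector, $\|y-\hat f\|_n\le\sqrt{L(f)}\le\|y-f\|_n+\delta N(f)$. Consequently
$$
\|\hat f-f^*\|_n\le2\sigma\|w\|_n+C\sqrt{B_{S_0}}. \tag{S.3}
$$
For any event $\mathcal A$, the inequality $(x-2)_+\le(x-1)^2$ gives
$$
\mathbb E\big[1_{\mathcal A}\|w\|_n^2\big]\le2\,\mathbb P(\mathcal A)+\operatorname{Var}(\|w\|_n^2)\le2\,\mathbb P(\mathcal A)+C/n. \tag{S.4}
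$$
By Chebyshev's inequality, the event in the lemma fails with probability at most $C/n$. Combining (S.2)–(S.4) proves the expectation bound. ∎

**Proof of Theorem 4.** Choose $\nu_0^2>1+2\sqrt\Lambda+2\Lambda$. Laurent and Massart (2000, Lemma 1) show that $\mathbb P(\chi_m^2\ge m+2\sqrt{mx}+2x)\le e^{-x}$. Take $x=(\Lambda+\epsilon)m+u$ and use
$$
2\sqrt{mx}\le2m\sqrt{\Lambda+\epsilon}+\epsilon m+u/\epsilon .
$$
For small $\epsilon$, a union bound gives $\mathbb P(Z>C_\Lambda u)\le e^{-u}\sum_{m\ge1}e^{-\epsilon m}$. Thus $\mathbb EZ\le C_\Lambda$, and Lemma 3 applies. ∎

**Proof of Corollary 2.** Place the constant function above the root of the binary Haar tree. There are at most $4^m$ rooted subtrees of size $m$, and $\nu^2=32/\pi$ satisfies the condition of Theorem 4 with $\Lambda=\log4$.

Let $V_I$ be the variation of $f^*$ within a dyadic block $I$ of inputs. Split a block at depth $l$ when $2^{-l}V_I^2>V^2/m^3$. The split blocks are closed under taking ancestors. At depth $l$ there are at most $\min(2^l,m^{3/2}2^{-l/2})$ of them, so together with the constant they form a set $S\in\mathcal S$ with $|S|\le Cm$.

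Each of the $|S|$ cells of the resulting partition contributes at most $V^2/m^3$ to $\mathcal E(\Pi_Sf^*-f^*)$. Also $N(\Pi_Sf^*)^2\le|S|V^2$. Hence $B_S\le C(V^2/m^2+(\sigma^2+V^2)m/n)$. Take $m=\lceil n^{1/3}\rceil$. ∎

## D Proof of Theorem 2

Here $\mathcal S$ consists of the initial segments, and $\Pi_m=\Pi_{\{1,\dots,m\}}$. Sections D.1–D.4 assume $\nu>1$. Put
$$
\theta_j=\frac{\sqrt n f_j^*}{\sigma},\qquad Q(q)=\sum_j\big[(1-q_j)^2\theta_j^2+q_j^2\big],\qquad Q^*=\min_qQ(q).
$$
The risk of $\hat f_q$ is $\mathcal E(\Pi_rf^*-f^*)+\sigma^2Q(q)/n$. Let $m$ count the weights that are at least $1/2$ in an optimal filter. Then
$$
m+\|\theta_{>m}\|^2\le4Q^*. \tag{S.5}
$$
After proving (3), we show that $\hat f$ is close to one deterministic filter $\bar q$ with $Q(\bar q)\le(1+\nu^2)Q^*$.

### D.1 Concentration and the bound (3)

**Lemma 4.** *Let $b_j\in[0,1]$ and $\xi_j\in\mathbb R$ be deterministic. Put $V_k=\sum_{j\le k}b_j(\xi_j+z_j)^2$ and $m_k=\mathbb EV_k$. For $0<\epsilon\le1$,*
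$$
\mathbb E\max_{0\le k\le r}\big(|V_k-m_k|-\epsilon m_k\big)\le C_\epsilon .
$$

*Proof.* Whittle (1960, Theorem 2) gives, for deterministic vectors $u$ and matrices $A$,
$$
\mathbb E|u^\top w|^\ell\le C\|u\|^\ell,\qquad\mathbb E|w^\top Aw-\operatorname{tr}A|^\ell\le C\|A\|_F^\ell .
$$
The map $w\mapsto z$ has orthonormal rows, so $\mathbb E|V_k-m_k|^\ell\le Cm_k^{\ell/2}$.

Let $a_i=(1+\epsilon/2)^i$, and group the indices $k$ according to $a_i\le1+m_k<a_{i+1}$. Both $V_k$ and $m_k$ are nondecreasing. If $k',k''$ are the endpoints of group $i$, every $k$ in that group therefore satisfies
$$
|V_k-m_k|-\epsilon m_k\le1+\sum_{l\in\{k',k''\}}\big(|V_l-m_l|-\epsilon a_i/2\big)_+ .
$$
Since $(x-a)_+\le x^\ell/a^{\ell-1}$, the sum has expectation at most $C_\epsilon a_i^{1-\ell/2}$. This is summable over $i$ because $\ell>2$. ∎

In particular, $\mathbb EZ\le C$. For any $f\in\mathcal H$, Appendix A gives
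$$
N(\Pi_mf^*)\le N(\Pi_mf)+N(\Pi_m(f^*-f))\le\|f\|_{\mathcal H}+\sqrt n\|f-f^*\|_n .
$$
Together with (S.5), this shows that
$$
N(\Pi_mf^*)^2/n\le2\mathcal R_0,\qquad B_{\{1,\dots,m\}}\le4(\mathcal R+\mathcal R_0). \tag{S.6}
$$
Lemma 3 now proves (3).

### D.2 The deterministic filter

Let $\operatorname{prox}_\nu(x)$ minimize $\frac12\|x-u\|^2+\nu N(u)$ over $u\in\mathbb R^r$. The residual $p=x-\operatorname{prox}_\nu(x)$ is the Euclidean projection of $x$ onto $\nu\mathcal G$. The KKT conditions give $x_j=(1+\alpha_j)p_j$, where $\alpha_1\ge\dots\ge\alpha_{r+1}=0$, and $\alpha_k>\alpha_{k+1}$ only if $\sum_{j\le k}p_j^2=\nu^2k$.

Thus $\operatorname{prox}_\nu(x)_j=q_jx_j$ for the monotone weights $q_j=\alpha_j/(1+\alpha_j)$. Changing the signs of the $x_j$ does not change these weights. Summation by parts gives
$$
\sum_ja_j(p_j^2-\nu^2)\le0\quad\text{for every nonincreasing }a\ge0, \tag{S.7}
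$$
$$
\sum_jF(q_j)(p_j^2-\nu^2)=0\quad\text{for every function }F\text{ with }F(0)=0. \tag{S.8}
$$
If $k>m$ is the last index with $q_k>0$, the constraint at $k$ is active. Hence
$$
\nu^2(k-m)\le\sum_{m<j\le k}p_j^2\le\sum_{m<j\le k}x_j^2. \tag{S.9}
$$

Let $\bar q$ and $\bar p$ be the weights and residual for the deterministic input $\bar x_j=(\theta_j^2+1)^{1/2}$. Put $\bar\psi=1-\bar q$.

**Lemma 5.** $Q(\bar q)\le(1+\nu^2)Q^*$.

*Proof.* We have $\bar p_j^2-\nu^2=\bar\psi_j^2\theta_j^2-(\nu^2-\bar\psi_j^2)$. Apply (S.8) with $F(q)=q^2/(\nu^2-(1-q)^2)$, which satisfies $F(q)\le q/\nu^2$. This gives $\sum_j\bar q_j^2\le\nu^{-2}\sum_j\bar q_j\bar\psi_j^2\theta_j^2$. Therefore
$$
Q(\bar q)\le\sum_j\bar\psi_j^2\theta_j^2\,\frac{\nu^2+1-\bar\psi_j}{\nu^2}\le(1+\nu^2)\sum_j\frac{\bar\psi_j^2\theta_j^2}{\nu^2+\bar\psi_j^2}.
$$
The last step uses $(\nu^2+1-\psi)(\nu^2+\psi^2)-\nu^2(1+\nu^2)=\psi(1-\psi)(\psi-\nu^2)\le0$ for $\psi\in[0,1]$.

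For any monotone filter $q$, (S.7) with $a_j=q_j^2$ gives
$$
Q(q)\ge\sum_j\theta_j^2\Big[(1-q_j)^2+\frac{q_j^2\bar\psi_j^2}{\nu^2}\Big]\ge\sum_j\frac{\bar\psi_j^2\theta_j^2}{\nu^2+\bar\psi_j^2},
$$
where we minimized each bracket over $q_j$. ∎

### D.3 The random weights are close to the deterministic ones

Products of vectors are coordinatewise. We first bound the supports. For the input $\theta+z$ and any level $\nu'\ge\nu_1$, (S.9) gives
$$
\nu_1\sqrt{k-m}\le\|\theta_{>m}\|+\sqrt{\nu_0^2k+Z}\le\|\theta_{>m}\|+\nu_0\sqrt{k-m}+\nu_0\sqrt m+\sqrt Z .
$$
The same inequality holds for the input $\bar x$. By (S.5), all these weight sequences vanish beyond a common index $M\le r$ with
$$
M\le C(Q^*+Z). \tag{S.10}
$$

**Lemma 6.** *For every $\epsilon>0$, $\ \mathbb E\|\operatorname{prox}_\nu(\theta+z)-\bar q\,(\theta+z)\|^2\le\epsilon Q^*+C_\epsilon$.*

*Proof.* Let $x=|\theta+z|$, with associated $\alpha,q,p$, and put $\psi=1-q$. We must bound $\sum_j(q_j-\bar q_j)^2x_j^2$. Fix $0<\eta\le1/2$.

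*Indices with $\psi_j+\bar\psi_j\ge\eta$.* By (S.7) and (S.8),
$$
\sum_j(q_j-\bar q_j)(p_j^2-\nu^2)\ge0\ge\sum_j(q_j-\bar q_j)(\bar p_j^2-\nu^2).
$$
Subtract, and substitute $p=\psi x$ and $\bar p=\bar\psi\bar x$. With $W_k=\sum_{j\le k}\bar\psi_j^2(x_j^2-\bar x_j^2)$, we obtain
$$
\sum_j(q_j-\bar q_j)^2(\psi_j+\bar\psi_j)x_j^2\le\sum_j(q_j-\bar q_j)\bar\psi_j^2(x_j^2-\bar x_j^2)\le2\max_{k\le M}|W_k| .
$$
The last step is summation by parts. Lemma 4 applies with $b=\bar\psi^2$ and $\xi=\theta$, for which $m_k=\sum_{j\le k}\bar p_j^2\le\nu^2k$. It gives $\mathbb E\max_{k\le M}|W_k|\le\eta^2\nu^2\mathbb EM+C_\eta$. These indices therefore contribute at most $C\eta\,\mathbb EM+C_\eta$ in expectation.

*Indices with $\psi_j+\bar\psi_j<\eta$.* Put $u=x-p=\alpha p$, $\bar u=\bar x-\bar p$ and $D=\sum_{j\le M}(x_j-\bar x_j)^2$. By (S.7) and (S.8), $\sum_j\alpha_j\bar p_j^2\le\sum_j\alpha_jp_j^2$. Since $\bar p$ is a projection, $\langle\bar u,p-\bar p\rangle\le0$. Hence
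$$
\sum_j\alpha_j(p_j-\bar p_j)^2\le2\langle u,p-\bar p\rangle\le2\langle u-\bar u,p-\bar p\rangle\le D/2 .
$$
The last step uses $4ab\le(a+b)^2$ and the fact that $u-\bar u$ vanishes beyond $M$.

On the present indices, $\alpha_j\ge1/(2\eta)$. Since $(\psi-\bar\psi)x=p-\bar p-\bar\psi(x-\bar x)$, they contribute at most $2\eta D+2\eta^2D\le3\eta D$. Also $|x_j-\bar x_j|\le|z_j|+1$, so $D\le C(M+Z)$.

By (S.10), the total expectation is at most $C\eta Q^*+C_\eta$. Choose $\eta$ small. ∎

### D.4 Proof of (4)

We show that, for every $\epsilon>0$,
$$
\mathbb E\,\mathcal E(\hat f-\hat f_{\bar q})\le\epsilon\mathcal R+C_\epsilon\big(\mathcal R_0+\mathcal R^2/\sigma^2\big). \tag{S.11}
$$
Then (4) follows from Lemma 5 and $(a+b)^2\le(1+\epsilon')a^2+(1+1/\epsilon')b^2$.

Fix a small $\eta>0$. If $\mathcal R+\mathcal R_0>\eta^2\sigma^2$, then $\mathcal R+\mathcal R_0\le C_\eta(\mathcal R_0+\mathcal R^2/\sigma^2)$. In that case (3) and Lemma 5 already give (S.11). So assume that $\mathcal R+\mathcal R_0\le\eta^2\sigma^2$.

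Let $\hat t=\delta N(\hat f)$. The optimality condition for (2) provides $s\in[-1,1]^n$ such that the coefficient vector of $y-\hat f+\hat ts$ lies in $\delta(|y-\hat f|_n+\hat t)\,\partial N(\hat f)$. In terms of $\hat\theta_j=\sqrt n\hat f_j/\sigma$, this reads
$$
\hat\theta=\operatorname{prox}_{\hat\nu}(\theta+z+\zeta),\qquad\|\zeta\|\le\frac{\sqrt n\,\hat t}\sigma,\qquad\hat\nu=\frac{c\,(|y-\hat f|_n+\hat t)}\sigma .
$$

Consider the event $\mathcal A=\{|c|w|_n-\nu|\le\eta,\ Z\le\eta^2n\}$. Its complement has probability at most $C_\eta/n$. Put $Y=\mathcal R+\mathcal R_0+\sigma^2Z/n$. On $\mathcal A$ we have $Y\le2\eta^2\sigma^2$, and (S.2) and (S.6) give
$$
\|\hat f-f^*\|_n\le C\eta\sigma,\qquad\hat t^2\le C\mathcal R_0+CY^2/\sigma^2\le C\mathcal R_0+C\eta^2Y .
$$
It follows that $|\hat\nu-\nu|\le C\eta$. In particular, $\hat\nu\ge\nu_1$ when $\eta$ is small.

Let $u=\operatorname{prox}_\nu(\theta+z)$ and $u'=\operatorname{prox}_{\hat\nu}(\theta+z)$. Adding their optimality inequalities gives
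$$
\|u-u'\|^2\le|\hat\nu-\nu|\,N(u-u')\le C\eta\sqrt M\,\|u-u'\| .
$$
Proximal maps are nonexpansive, so $\|\hat\theta-u'\|\le\|\zeta\|$. By (S.10), on $\mathcal A$,
$$
\frac{\sigma^2}n\|\hat\theta-u\|^2\le2\hat t^2+C\eta^2\frac{\sigma^2M}n\le C\mathcal R_0+C\eta^2Y .
$$
We have $\mathbb EY\le\mathcal R+C\mathcal R_0$. Lemma 6 and a small choice of $\eta$ now bound the contribution of $\mathcal A$ to (S.11) by $\epsilon\mathcal R+C_\epsilon\mathcal R_0$.

On $\mathcal A^c$, (S.3) and Lemma 5 give $\|\hat f-\hat f_{\bar q}\|_n\le C\sigma(1+\|w\|_n)$. By (S.4), this event contributes at most $C_\eta\sigma^2/n\le C_\eta\mathcal R_0$. ∎

### D.5 Proof of (b) and (c)

**(b)** Use the linear kernel on $\mathbb R^r$, with each standard basis vector repeated $r$ times. Then $n=r^2$ and $\mu_j=1/r$. Let every $\theta_j$ equal a fixed number $\theta_0>\nu$, so that $\|f^*\|_{\mathcal H}=\sigma\theta_0$. Ridge regression attains
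$$
\mathcal R=\frac{\sigma^2}r\,\frac{\theta_0^2}{1+\theta_0^2},
$$
and $\mathcal R_0+\mathcal R^2/\sigma^2=O(r^{-2})$. Here $\bar p_j=\nu$, so $\bar\psi_j=\psi:=\nu/\sqrt{1+\theta_0^2}$ for all $j$. By (S.11), as $r\to\infty$,
$$
\frac{\mathbb E\,\mathcal E(\hat f-f^*)}{\mathcal R}\longrightarrow\frac{Q(\bar q)}{Q^*}=\nu^2+(1-\psi)^2\,\frac{1+\theta_0^2}{\theta_0^2}.
$$
The limit tends to $1+\nu^2$ as $\theta_0\to\infty$.

**(c)** Now $\nu<1$ and $r=n$. Some $h\in\mathcal F$ interpolates $w$, and $\delta N(h)\le c\|w\|_n$. Comparing $\hat f$ with $\Pi_nf^*+\epsilon\sigma h$, for $0<\epsilon<1$, gives
$$
\|y-\hat f\|_n\le\sqrt{L(\hat f)}\le\delta R+\sigma\Big(\frac1n\sum_i\big((1-\epsilon)|w_i|+\epsilon c\|w\|_n\big)^2\Big)^{1/2}.
$$
The average converges in probability to $(1-\epsilon)^2+2\epsilon(1-\epsilon)\nu+\epsilon^2c^2$, which is less than one for small $\epsilon$. Also $\delta R\to0$ and $\|w\|_n\to1$. Hence $\|\hat f-f^*\|_n\ge\sigma\|w\|_n-\|y-\hat f\|_n$ is bounded away from zero with probability tending to one. ∎

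## E Proof of Theorem 3

Fix $\lambda\ge\lambda_n$. Put $A=\|f^\lambda-f^*\|_P$ and $m=\#\{j:\mu_j\ge\lambda\}$. We have $m\le2\operatorname{tr}[\hat\Sigma(\hat\Sigma+\lambda)^{-1}]$. This trace is concave in $\hat\Sigma$, so $\mathbb Em\le2\,{\rm df}(\lambda)$.

On $\mathcal H$, the map $\Pi_m$ is the orthogonal projection onto $\operatorname{span}(v_1,\dots,v_m)$. Let $f=\Pi_mf^\lambda$ and $h=f^\lambda-f$. The optimality condition for $f^\lambda$ gives
$$
\|h\|_n^2\le\lambda\|h\|_{\mathcal H}^2=\lambda\langle f^\lambda,h\rangle_{\mathcal H}=\langle f^*-f^\lambda,h\rangle_P\le A\|h\|_P .
$$
On the event $\mathcal D$ of Lemma 1, $\|h\|_P^2\le8\lambda\|h\|_{\mathcal H}^2$. Thus $\|h\|_P\le8A$ and $\|h\|_n^2\le8A^2$.

Cut-off at $m$ is a monotone filter, so $\mathcal R\le\mathcal E(f-f^*)+\sigma^2m/n$. Apply (3) conditionally on the inputs. On $\mathcal D$ it gives
$$
\mathbb E\big[\mathcal E(\hat f-f)\mid x_1,\dots,x_n\big]\le C\Big(\mathcal E(f^\lambda-f^*)+A^2+\frac{\sigma^2(m+1)+\|f^\lambda\|_{\mathcal H}^2}n\Big).
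$$
The function $\tilde f-f$ is the projection of $\hat f-f$ onto the eigenfunctions with $\mu_j\ge\lambda_n$. On their span, $\lambda_n\|\cdot\|_{\mathcal H}^2\le\|\cdot\|_n^2$. Hence, on $\mathcal D$,
$$
\|\tilde f-f\|_P^2\le8\,\mathcal E(\hat f-f),\qquad\|f-f^*\|_P\le9A .
$$
Since $\mathbb E\,\mathcal E(f^\lambda-f^*)=A^2$, the contribution of $\mathcal D$ has the required bound.

For the complement, $L(\hat f)\le L(0)$ implies $\|\hat f\|_n\le2\|y\|_n$. Therefore $\|\tilde f\|_P^2\le\|\tilde f\|_{\mathcal H}^2\le4\|y\|_n^2/\lambda_n$. The conditional bound in Lemma 1 gives
$$
\mathbb E\big[1_{\mathcal D^c}\|y\|_n^2\big]\le n^{-2}\big(\sigma^2+\|f^*\|_P^2\big).
$$
So $\mathcal D^c$ contributes at most $C(\sigma^2+\|f^*\|_P^2)/n$. Since $\|f^*\|_P\le A+\|f^\lambda\|_{\mathcal H}$, this is absorbed by the stated bound. Taking the infimum over $\lambda\ge\lambda_n$ completes the proof. ∎
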